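\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{enumerate}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\M}[1]{\ensuremath{(\mathrm{M}_{#1})}}
\def\ci{\perp\!\!\!\perp}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}

\title{Conditional moment independence among max-stable laws}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For max-stable random vectors with positive continuous density, conditional
independence is known to imply independence. We show that conditional mean
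independence does not: there are trivariate max-stable laws with Gumbel
margins and positive analytic density whose forward regressions are exactly
those of a Gaussian Markov chain. For regression coefficients in $(0,1)$, such
a law exists if and only if the first coefficient is at least $1/2$. The
construction cannot be extended to a second moment. If the density is positive
and one conditions on a single component, independence already follows from
the conditional mean and variance on the Gumbel scale. For $k$ conditioning
components it follows from $4k-2$ moments.
\end{abstract}

\section{Introduction}\label{sec:intro}

The conditional independence $Y \ci U \mid T$ says that, once $T$ is known,
the covariate $U$ has no influence on the distribution of the response $Y$. In
regression and prediction one usually asks for less, namely that
\begin{align*}
  \EE(Y^j \mid U,T)=\EE(Y^j \mid T) \qquad \PP\text{-a.s. for } j=1,\dots,\nu,
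\end{align*}
see e.g.\ \citet{yincook02}. We call this \emph{conditional moment
independence} of order $\nu$, and \emph{conditional mean independence} if
$\nu=1$. For Gaussian vectors all these notions coincide and are encoded by
the zeroes of the precision matrix \citep{lau96}. For instance, a standardized
Gaussian vector $(Z_1,Z_2,Z_3)$ is a Markov chain precisely when
\begin{align}\label{eq:chain}
  \EE(Z_2 \mid Z_1)=\rho Z_1
  \qquad\text{and}\qquad
  \EE(Z_3 \mid Z_1,Z_2)=\tau Z_2
\end{align}
for some constants $\rho$ and $\tau$.

We study these notions for max-stable laws. A random vector
$X=(X_i)_{i\in I}$, with $I$ finite, is \emph{simple max-stable} if
\begin{align*}
  \PP(X_i \le 1/w_i,\ i\in I)=e^{-\ell(w)},
  \qquad
  \ell(w)=\int_{S_+}\max_{i\in I}(\omega_i w_i)\,H(\D\omega),
\end{align*}
for $w\in[0,\infty)^I$. Here the \emph{spectral measure} $H$ lives on the unit
simplex $S_+$ and satisfies $\int\omega_i\,H(\D\omega)=1$ for all $i$
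\citep{res08}, and $\ell$ is the \emph{stable tail dependence function}. Since
$X_i$ has infinite mean, all moments will be taken on the Gumbel scale
\begin{align*}
  Z_i=\log X_i-\gamma ,
\end{align*}
where $\gamma$ is Euler's constant. The vector $Z$ is max-stable and centred,
and it has moments of all orders. We say that $X$ has a \emph{positive
density} if its law has a Lebesgue density that is positive almost everywhere
on $(0,\infty)^I$.

\citet{papstr16} proved that, if $X$ has a positive continuous density, then
$X_A\ci X_B\mid X_{I\setminus(A\cup B)}$ implies $X_A\ci X_B$. Earlier,
\citet{domeyi14} had shown that the stationary max-stable Markov chains are
the max-autoregressive processes of order one and their time reversals.
Subsequent work on graphical models for extremes has therefore given up
densities \citep{ameetal22} or moved conditional independence from the
max-stable law to its exponent measure \citep{enghit20,engetal22}. Regression
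curves of max-stable laws have been studied by \citet{tia74} and, for
quantiles, by \citet{caretal21}. We are not aware of work on the question of
how much of the conditional independence hypothesis the theorem of
Papastathopoulos and Strokorb really needs.

Our main result shows that the hypothesis cannot be reduced to the conditional
mean, even if the regression is linear and the density is analytic.

\begin{theorem}\label{thm:example}
Let $\rho,\tau\in(0,1)$. A simple max-stable random vector $(X_1,X_2,X_3)$
satisfying \eqref{eq:chain} exists if and only if $\rho\ge 1/2$. In that case
its law is unique and has a strictly positive real-analytic density on
$(0,\infty)^3$. Its stable tail dependence function is $\ell(w)=s$, where
$s>r>w_1$ are determined by
\begin{align}\label{eq:system}
  w_2=r^{\rho}(r-w_1)^{1-\rho},
  \qquad
  w_3=\big[s^{\rho}(s-w_1)^{1-\rho}\big]^{\tau}(s-r)^{1-\tau}.
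\end{align}
\end{theorem}

By \eqref{eq:chain}, the correlation of $Z_1$ and $Z_3$ is $\rho\tau$, which
can be any number in $(0,1)$. Nevertheless $Z_1$ does not enter the best
predictor of $Z_3$, and the $(1,3)$ entry of the precision matrix of $Z$ is
zero.

\begin{example}\label{ex:cubic}
For $\rho=1/2$ and $\tau=2/3$ we obtain
$r=\frac12\big(w_1+\sqrt{w_1^2+4w_2^2}\,\big)$, and $\ell(w)$ is the largest
real root $s$ of the cubic equation $s(s-w_1)(s-r)=w_3^3$.
\end{example}

On the other hand, finitely many moments do suffice. For distinct $a,b\in I$
and $C=I\setminus\{a,b\}$, consider the condition
\begin{align}\tag{$\mathrm{M}_\nu$}
  \EE(Z_b^j\mid X_a,X_C)=\EE(Z_b^j\mid X_C)
  \qquad \PP\text{-a.s. for } j=1,\dots,\nu .
\end{align}

\begin{theorem}\label{thm:moments}
Let $X$ be a simple max-stable random vector with positive density, and let
$k=|C|\ge1$.
\begin{enumerate}[(i)]
\item Condition \M{4k-2} implies $X_a\ci X_b$ and $X_a\ci X_b\mid X_C$.
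\item If $H$ gives no mass to $\{\omega_a=0,\ \omega_b>0\}$, then \M{2} fails.
\item If $H$ has an atom at the vertex $\{\omega_c=1\}$ for every $c\in C$,
  then \M{1} implies $X_a\ci X_b$.
\end{enumerate}
\end{theorem}

We add a few comments on the two theorems.

(a) For $k=1$ they give the exact answer: two conditional moments force
independence and one does not. In particular, in Theorem~\ref{thm:example} the
conditional variance of $Z_3$ given $(Z_1,Z_2)$ must depend on $Z_1$.

(b) Letting $w_2\to0$ in \eqref{eq:system} gives
$w_3=s^{\rho\tau}(s-w_1)^{1-\rho\tau}$. Hence
\begin{align*}
  \int_{\{\omega_1=0\}}\omega_3\,H(\D\omega)
  =\lim_{u\to\infty}\big(\ell(u,0,1)-u\big)=0,
\end{align*}
so the laws of Theorem~\ref{thm:example} satisfy the assumption of (ii) with
$a=1$ and $b=3$. Appending $k-1$ independent components shows, for every $k$,
that \M{2} cannot be replaced by \M{1} in (ii), and that no vertex can be
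exempted in (iii).

(c) Part (i) extends to subvectors. The following statement contains Theorem~1
of \citet{papstr16}, because conditional independence implies the equality of
all conditional moments.

\begin{corollary}\label{cor:sets}
Let $X$ be simple max-stable with positive density, and let $A,B,C$ be a
partition of $I$ into non-empty sets. If
$\EE(Z_b^j\mid X_{A\cup C})=\EE(Z_b^j\mid X_C)$ for all $b\in B$ and
$j=1,\dots,4|C|-2$, then $X_A\ci X_B$.
\end{corollary}

(d) Sequences with $\EE(Z_{i+1}\mid Z_1,\dots,Z_i)=\rho Z_i$ are the standard
non-Gaussian substitute for a first order autoregression \citep{gruetal00},
and \citet{touetal10} study such a sequence with Gumbel margins. The threshold
$1/2$ in Theorem~\ref{thm:example} shows that, for $0<\rho<1$, no infinite
sequence of this kind with Gumbel margins is jointly max-stable. Neither a
density nor the Markov property is assumed here.

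\begin{corollary}\label{cor:chain}
Let $(X_1,\dots,X_d)$, $d\ge3$, be simple max-stable with
$\EE(Z_{i+1}\mid Z_1,\dots,Z_i)=\rho_iZ_i$ and $\rho_i\in(0,1)$ for all $i<d$.
Then $\rho_1\cdots\rho_{d-2}\ge1/2$.
\end{corollary}

(e) Both theorems start from the idea of \citet{papstr16}, used for a single
conditioning variable by \citet{domeyi14}, of rescaling all arguments by a
common factor $t$. Under conditional independence this equates an exponential
and a rational function of $t$. A moment integrates over the response, so that
one only obtains an identity between Laplace transforms. For one moment this
identity has non-trivial solutions, and the main work is to decide which of
them are probability laws.

(f) Conditional moments are not invariant under marginal transformations of
the response, and our results concern the Gumbel scale only. For $k\ge2$ we do
not claim that the number $4k-2$ in (i) is optimal. We do not know whether two
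moments always suffice.

\begin{example}\label{ex:models}
Part (ii) applies to every model with positive density whose spectral measure
is concentrated on the interior of $S_+$, such as the Dirichlet model
\citep{ct91} or a non-degenerate H\"usler--Reiss model \citep{hr89}. Part
(iii) applies to the asymmetric logistic model \citep{tawn90} if all its
singleton weights are positive.
\end{example}

Section~\ref{sec:prep} states the auxiliary results, and
Section~\ref{sec:proofs} contains the proofs.

\section{Preparatory results on conditional moments}\label{sec:prep}

We work with $W=1/X$. This vector has standard exponential margins and
survival function $\PP(W>w)=e^{-\ell(w)}$, and $Z_i=-\log W_i-\gamma$.
Inequalities between vectors are understood componentwise. The function $\ell$
is convex, non-decreasing and homogeneous of order one. Let $\Lambda$ be the
image of $\D r\,H(\D\omega)$ under the map
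$(r,\omega)\mapsto(r/\omega_i)_{i\in I}$ from $(0,\infty)\times S_+$ to
$(0,\infty]^I$. It is the exponent measure in these coordinates, that is,
\begin{align}\label{eq:Lambda}
  \ell(w)=\Lambda\{y: y_i\le w_i\text{ for some }i\in I\}.
\end{align}

We first translate linear regressions into properties of $\ell$. Let
$I=\{1,\dots,d\}$ with $d\ge2$. Write $\ell^j(w)=\ell^j(w_1,\dots,w_j)$ for
the stable tail dependence function of the first $j$ components, and set
$\ell^0=0$. The map $z\mapsto\ell^j(w_1,\dots,w_{j-1},z)$ is convex,
non-decreasing and unbounded. So it takes each value $s>\ell^{j-1}(w)$ at
exactly one point $z>0$, which we denote by $h_j(w,s)$. The function $h_j$ is
continuous and increasing in $s$, and homogeneous of order one in $(w,s)$.

\begin{lemma}\label{lem:regression}
Let $(X_1,\dots,X_d)$ be simple max-stable and $\tau\in(0,1)$. Then
$\EE(Z_d\mid Z_1,\dots,Z_{d-1})=\tau Z_{d-1}$ holds if and only if
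\begin{align}\label{eq:heights}
  h_d(w,s)=h_{d-1}(w,s)^{\tau}\,\big(s-\ell^{d-1}(w)\big)^{1-\tau}
\end{align}
for all $w\in(0,\infty)^{d-1}$ and $s>\ell^{d-1}(w)$.
\end{lemma}

\begin{remark}
The limiting cases $\tau=1$ and $\tau=0$ of \eqref{eq:heights} are the two
trivial Markov extensions, in which $X_d$ equals $X_{d-1}$ or is independent
of all other components. Formula \eqref{eq:heights} averages their conditional
quantile functions on the Gumbel scale, a classical operation on univariate
laws \citep{gen92}. In general the average is not a multivariate distribution.
The next lemma decides when it is one in our situation.
\end{remark}

\begin{lemma}\label{lem:signs}
Let $\rho,\tau\in(0,1)$. The system \eqref{eq:system} defines real-analytic
functions $r$ and $s$ on $(0,\infty)^3$ that are homogeneous of order one and
satisfy
\begin{align}\label{eq:bounds}
  \max(w_1,w_2,w_3)\le s\le w_1+w_2+w_3,\qquad r<s\le r+w_3 .
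\end{align}
Moreover, $\partial_is>0$ for all $i$, and $\partial_i\partial_js<0$ for
$i\ne j$. The derivative $\partial_1\partial_2\partial_3s$ is positive
everywhere if $\rho\ge1/2$, and negative somewhere if $\rho<1/2$.
\end{lemma}

We turn to the tools for Theorem~\ref{thm:moments}. For $j\in I$, let
$\Theta^j$ have the law of $(\omega_j/\omega_i)_{i\in I}$ under the
probability measure $\omega_jH(\D\omega)$. Then $\Theta^j_j=1$ and
\begin{align}\label{eq:Theta}
  \Lambda\big(\,\cdot\,\cap\{y_j<\infty\}\big)
  =\int_0^\infty\PP(r\Theta^j\in\cdot\,)\,\D r .
\end{align}
For non-empty $J\subset I$, let $\Lambda_J$ be the restriction of
$\Lambda(y_J\in\cdot\,)$ to $(0,\infty)^J$, and let $K_J$ be a regular
conditional distribution of $y$ given $y_J$ under $\Lambda$. We use the
following formula of \citet{domeyi13}, which combines Theorems~3 and~5 of
their arXiv version. For every simple max-stable $X$ and non-empty
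$C\subset I$,
\begin{align}\label{eq:DEM}
\begin{split}
  &\PP(W_{I\setminus C}>x_{I\setminus C},\ W_C\in\D x_C)\\
  &\qquad=e^{-\ell(x)}\sum_{\pi\in\Pi(C)}\ \prod_{J\in\pi}
  K_J\big(x_J,\{y_{I\setminus J}>x_{I\setminus J}\}\big)\,\Lambda_J(\D x_J),
\end{split}
\end{align}
where $\Pi(C)$ is the set of partitions of $C$.

For the rest of this section, $X$ has a positive density,
$C=I\setminus\{a,b\}$ and $k=|C|\ge1$. We write $x=(u,v,w)$ with $u=x_a$,
$v=x_b$ and $w=x_C$.

\begin{lemma}\label{lem:density}
For $j\in I$, the partial derivative
\begin{align}\label{eq:singleton}
  \partial_j\ell(x)=\PP(x_j\Theta^j_i>x_i\text{ for all }i\ne j)
\end{align}
exists and is positive and continuous on $\{x\in[0,\infty)^I:x_j>0\}$.
Further,
\begin{align*}
  \PP(W_a>u,\ W_b>v,\ W_C\in\D w)
  =e^{-\ell(u,v,w)}\sum_{\pi\in\Pi(C)}\prod_{J\in\pi}\lambda_J(u,v,w)\,\D w
\end{align*}
with measurable functions
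$\lambda_J:[0,\infty)^2\times(0,\infty)^C\to[0,\infty)$, where
$\lambda_{\{c\}}=\partial_c\ell$. Each $\lambda_J$ is homogeneous of order
$1-|J|$, non-increasing and right-continuous in $u$ and $v$, and bounded by a
density of $\Lambda_J$ at $w_J$.
\end{lemma}

Fix $w\in(0,\infty)^C$, which we suppress in the notation. For $u,v\ge0$ and
$t>0$ set
\begin{align*}
  \sigma_u(v)&=\ell(u,v,w)-\ell(u,0,w),\\
  P_u(t,v)&=\sum_{\pi\in\Pi(C)}t^{|\pi|-1}\prod_{J\in\pi}\lambda_J(u,v,w),\\
  \bar F_{u,t}(v)&=e^{-t\sigma_u(v)}\,P_u(t,v)/P_u(t,0).
\end{align*}
Then
\begin{align}\label{eq:sigma}
  v-\ell(u,0,w)\le\sigma_u(v)\le v,
\end{align}
and $\sigma_u$ is a $C^1$-diffeomorphism of $(0,\infty)$ by
Lemma~\ref{lem:density}. The same lemma shows that $\bar F_{u,t}$ is the
survival function of a law on $(0,\infty)$, namely a version of the law of
$W_b/t$ given $W_a>tu$ and $W_C=tw$. Finally, put $n=2k-2$ and define
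coefficients $f_m$ and $\tilde f_m$ by
\begin{align*}
  P_0(t,0)P_u(t,v)=\sum_{m=0}^nf_m(v)t^m,
  \qquad
  P_u(t,0)P_0(t,v)=\sum_{m=0}^n\tilde f_m(v)t^m .
\end{align*}
They are non-negative, bounded and non-increasing in $v$. The leading
coefficients $f_n$ and $\tilde f_n$ are products of first derivatives of
$\ell$, so they are positive and continuous.

\begin{proposition}\label{prop:identity}
Under \M{\nu}, almost every $(u,w)\in(0,\infty)^{1+k}$ has the following
properties.
\begin{enumerate}[a)]
\item For every $t>0$, the first $\nu$ moments of $\log v$ under
  $\bar F_{u,t}$ and under $\bar F_{0,t}$ are finite and agree.
\item For every polynomial $Q$ of degree less than $\nu$ and every
  $\phi\in C_c^\infty(0,\infty)$,
\begin{align}\label{eq:local}
  \sum_{m=0}^n(-1)^m\int_0^\infty Q(\log v)
  \Big[f_m(v)\,\phi^{(m)}(\sigma_u(v))
      -\tilde f_m(v)\,\phi^{(m)}(\sigma_0(v))\Big]\frac{\D v}{v}=0 .
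\end{align}
\end{enumerate}
\end{proposition}

We call such a pair $(u,w)$ \emph{regular}.

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:regression}]
Fix $w\in(0,\infty)^{d-1}$, and set $w_d=0$, $L=\ell^{d-1}(w)$ and
$O_w=\{W_i>w_i\text{ for all }i<d\}$. Let $\xi$ be standard exponential. For
$j\in\{d-1,d\}$, the law of $W_j$ given $O_w$ is that of $h_j(w,L+\xi)$.
Indeed, both exceed a level $z\ge w_j$ with probability
$\exp(L-\ell^j(w_1,\dots,w_{j-1},z))$. Since $\EE\log\xi=-\gamma$, we obtain
\begin{align*}
  \EE(\tau Z_{d-1}-Z_d\mid O_w)=\int_0^\infty\Delta(w,y)\,e^{-y}\,\D y,
\end{align*}
where the integral converges absolutely and
\begin{align*}
  \Delta(w,y)=\log h_d(w,L+y)-\tau\log h_{d-1}(w,L+y)-(1-\tau)\log y .
\end{align*}
The events $O_w$ are closed under intersection, generate
$\sigma(Z_1,\dots,Z_{d-1})$ and increase to the whole space as $w\to0$. So the
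regression equation holds if and only if the integral vanishes for all $w$.
This is clearly the case under \eqref{eq:heights}.

Conversely, suppose that the integral vanishes for all $w$. As $\Delta$ is
homogeneous of order zero, replacing $w$ by $tw$ gives
$\int_0^\infty\Delta(w,y)e^{-ty}\,\D y=0$ for all $t>0$. The uniqueness of
Laplace transforms and the continuity of $\Delta$ in $y$ yield $\Delta=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:signs}]
The right-hand sides in \eqref{eq:system} increase from $0$ to $\infty$, with
positive derivative, in $r>w_1$ and in $s>r$, respectively. Hence $r$ and $s$
are well defined, analytic and homogeneous. Implicit differentiation gives
$\partial_1r,\partial_2r>0$ and then $\partial_is>0$ for all $i$. A weighted
geometric mean lies between its smallest and largest entries. Thus
$r-w_1\le w_2\le r$ and $s-r\le w_3\le s$, which proves \eqref{eq:bounds}.

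\emph{Step 1: Derivatives in $w_2$ and $w_3$.} Put $\alpha_0=\rho$,
$\alpha_1=1-\rho$, $\beta=(1-\tau)/\tau$, and
\begin{align*}
  e_0=r,\qquad e_1=r-w_1,\qquad g=s-r .
\end{align*}
With all sums running over $i\in\{0,1\}$, the system \eqref{eq:system} reads
\begin{align}\label{eq:logsystem}
  \log w_2=\sum\alpha_i\log e_i,
  \qquad
  \tau^{-1}\log w_3=\beta\log g+\sum\alpha_i\log(e_i+g).
\end{align}
Let $\theta_i=g/(e_i+g)$. As $w$ varies, $(\theta_0,\theta_1)$ runs through
all pairs with $0<\theta_0<\theta_1<1$. We set $\delta=\theta_1-\theta_0$,
$v_i=\theta_i(1-\theta_i)$ and
\begin{align*}
  R=\sum\frac{\alpha_i}{e_i},\qquad S=\sum\alpha_i\theta_i,\qquad
  N=\beta+S,\qquad T=\sum\alpha_iv_i .
\end{align*}
Differentiating \eqref{eq:logsystem} gives $w_2\partial_2r=1/R$. Using also
$g\,\partial N/\partial g=T$ at fixed $e_0,e_1$, we find
\begin{align}\label{eq:derivs}
  w_2\,\partial_2s=\frac{\beta}{RN},\qquad
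  \tau w_3\,\partial_3s=\frac gN,\qquad
  \tau w_2w_3\,\partial_2\partial_3s=-\frac{\beta T}{RN^3}<0 .
\end{align}

\emph{Step 2: Derivatives in $w_1$.} Let a dot denote $\partial_1$ multiplied
by the positive factor $r/(\alpha_0\partial_1r)$, so that
$\alpha_0\dot e_0/e_0=1$. The two equations in \eqref{eq:logsystem} give
$\alpha_1\dot e_1/e_1=-1$ and $\dot g/g=-\delta/N$. From
$\dot\theta_i=v_i(\dot g/g-\dot e_i/e_i)$ we get
\begin{align}\label{eq:thetadot}
  \alpha_0\dot\theta_0=-v_0\Big(1+\frac{\alpha_0\delta}{N}\Big),
  \qquad
  \alpha_1\dot\theta_1=v_1\Big(1-\frac{\alpha_1\delta}{N}\Big).
\end{align}
Now $\dot R=1/e_1-1/e_0$, $\dot N=\sum\alpha_i\dot\theta_i$ and
$\dot T=\sum(1-2\theta_i)\alpha_i\dot\theta_i$. Therefore
\begin{align*}
  \frac{\dot R}{R}=\frac{\delta}{D},\qquad
  \dot N=\delta\Big(1-\theta_0-\theta_1-\frac TN\Big),\qquad
  \dot T=\delta\Big(K-\frac{T^*}{N}\Big),
\end{align*}
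where
\begin{gather*}
  D=\alpha_0\theta_0(1-\theta_1)+\alpha_1\theta_1(1-\theta_0),\\
  K=1-3(v_0+v_1)-\delta^2,\qquad
  T^*=\sum\alpha_iv_i(1-2\theta_i).
\end{gather*}
We have $T<(1-\theta_0)N$, so $\dot N>-\delta$, and we have $D<S<N$. It
follows that $\dot R/R+\dot N/N>0$ and $\dot g/g-\dot N/N<0$. By
\eqref{eq:derivs}, this means $\partial_1\partial_2s<0$ and
$\partial_1\partial_3s<0$.

Likewise, $\partial_1\partial_2\partial_3s$ has the sign of
\begin{align}\label{eq:q}
  \frac{\dot R}{R}+3\frac{\dot N}{N}-\frac{\dot T}{T}=\delta\,q(1/N),
\end{align}
where
\begin{align*}
  q(x)=\frac1D-\frac KT
  +\Big(3(1-\theta_0-\theta_1)+\frac{T^*}{T}\Big)x-3Tx^2 .
\end{align*}

\emph{Step 3: The case $\rho<1/2$.} Take $\theta_0=1-2\varepsilon$ and
$\theta_1=1-\varepsilon$, and let $\varepsilon\to0$. Then $K\to1$,
$N\to\beta+1$ and $|T^*|\le T$. Hence
\begin{align*}
  \varepsilon\,q(1/N)\to
  \frac1{\alpha_0+2\alpha_1}-\frac1{2\alpha_0+\alpha_1},
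\end{align*}
and the limit is negative because $\alpha_0<\alpha_1$.

\emph{Step 4: The case $\rho\ge1/2$.} The polynomial $q$ is concave and
$0<1/N<1/S$. So it suffices to show that $q(0)>0$ and $q(1/S)>0$.

The ratio $T/D$ is a weighted mean of $(1-\theta_0)/(1-\theta_1)>1$ and of its
reciprocal, and the weight of the first entry increases with $\alpha_0$. Thus
$T/D$ is at least its value at $\alpha_0=1/2$. With $v=v_0+v_1$ we have
\begin{align*}
  \theta_0(1-\theta_1)+\theta_1(1-\theta_0)
  =v+\delta^2=\delta+2\theta_0(1-\theta_1)>\delta .
\end{align*}
Consequently $T/D\ge v/(v+\delta^2)$, and
\begin{align*}
  1-\frac TD\le\frac{\delta^2}{v+\delta^2}<\delta<3v+\delta^2=1-K .
\end{align*}
This is equivalent to $q(0)>0$.

When $\dot N$ and $\dot T$ are expressed through \eqref{eq:thetadot},
equation \eqref{eq:q} is an algebraic identity in $N$. We may therefore
compute $q(1/S)$ by substituting $N=S$. Since $S+\alpha_0\delta=\theta_1$ and
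$S-\alpha_1\delta=\theta_0$, the right-hand sides in \eqref{eq:thetadot}
become $-\mu(1-\theta_0)$ and $\mu(1-\theta_1)$, with
$\mu=\theta_0\theta_1/S$. Hence
\begin{align*}
  q(1/S)=\frac1D-\frac{3\mu}{S}+\frac{\mu(3-2\theta_0-2\theta_1)}{T}.
\end{align*}
Write $\theta_i=1/(1+\zeta_i)$, so that $\zeta_0>\zeta_1>0$, and put
\begin{align*}
  y=\alpha_0\zeta_1+\alpha_1\zeta_0,\qquad
  z=\alpha_0\zeta_0+\alpha_1\zeta_1,\qquad p=\zeta_0\zeta_1 .
\end{align*}
Then $z-y=(\alpha_0-\alpha_1)(\zeta_0-\zeta_1)\ge0$, and
\begin{gather*}
  D=\theta_0\theta_1\,y,\qquad S=\theta_0\theta_1(1+y),\qquad
  T=(\theta_0\theta_1)^2\big(z+p(2+y)\big),\\
  3-2\theta_0-2\theta_1=\theta_0\theta_1\,(y+z+3p-1).
\end{gather*}
Inserting these expressions, we arrive at
\begin{align*}
  S\,q(1/S)=\frac{1+2y^2}{y(1+y)}+\frac{(y-1)(1-p)}{z+p(2+y)} .
\end{align*}
The first summand exceeds both $1$ and $(1-y)/y$. The second is negative in
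two cases only. If $y<1$ and $p<1$, its modulus is less than
$(1-y)/z\le(1-y)/y$. If $y>1$ and $p>1$, its modulus is less than
$(y-1)/(y+2)<1$. Hence $q(1/S)>0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:density}]
Let $J\subset I$ be non-empty. Apply \eqref{eq:DEM} with $J$ in place of $C$
and $x_{I\setminus J}=0$, and keep only the partition with one block. This
shows that $\Lambda_J$ is absolutely continuous with respect to the law of
$W_J$, and hence with respect to Lebesgue measure. Fix $j\in J$. By
\eqref{eq:Theta}, the law of $\Theta^j_{J\setminus j}$, restricted to
$(0,\infty)^{J\setminus j}$, has a finite-valued density $q_J$. For $J=\{j\}$
we set $q_J=1$. Again by \eqref{eq:Theta}, the factor in \eqref{eq:DEM} that
belongs to $J$ can be taken as $\lambda_J(x)\,\D x_J$, where
\begin{align*}
  \lambda_J(x)=x_j^{1-|J|}\,q_J\Big(\frac{x_{J\setminus j}}{x_j}\Big)\,
  \PP\Big(\Theta^j_{I\setminus J}>\frac{x_{I\setminus J}}{x_j}
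  \ \Big|\ \Theta^j_{J\setminus j}=\frac{x_{J\setminus j}}{x_j}\Big)
\end{align*}
for a fixed regular conditional distribution. The homogeneity, monotonicity,
right-continuity and bound can be read off from this formula.

The right-hand side of \eqref{eq:singleton} is $\lambda_{\{j\}}(x)$. By the
spectral representation, it is the left derivative of the convex function
$\ell$ in $x_j$. It is continuous, since for $i\ne j$ the variable
$\Theta^j_i>0$ has no finite atoms. So it is the partial derivative.

Suppose that it vanishes at some $x$. By monotonicity we may assume that all
coordinates of $x$ are positive. Represent $W$ as the componentwise minimum of
a Poisson process with intensity $\Lambda$. By \eqref{eq:Theta}, almost surely
every point $y$ with $y_j<\infty$ satisfies $y_i/y_j\le x_i/x_j$ for some
$i\ne j$. For the point that attains $W_j$, this gives $W_i/W_j\le x_i/x_j$
for some $i\ne j$. Thus $W$ avoids a non-empty open cone, which contradicts
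the positivity of its density.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:identity}]
By \M{\nu}, conditioning on $W_a>u$ in addition to $W_C$ does not change the
first $\nu$ conditional moments of $\log W_b$. Hence, for almost every
$(u,w)$, the assertion in a) holds for $t=1$. By Fubini's theorem, almost
every $(u,w)$ is such that $(tu,tw)$ has this property for almost every $t>0$.
Fix such a pair $(u,w)$. Equality of the first $\nu$ moments is preserved
under a shift by $\log t$, so the assertion in a) holds for almost every $t$.

Put
\begin{align*}
  G(t,v)&=P_0(t,0)P_u(t,v)\,e^{-t\sigma_u(v)}
         -P_u(t,0)P_0(t,v)\,e^{-t\sigma_0(v)} .
\end{align*}
For $t>0$ this equals
$P_0(t,0)P_u(t,0)\big(\bar F_{u,t}(v)-\bar F_{0,t}(v)\big)$. Integration by
parts therefore shows that, for almost every $t>0$,
\begin{align}\label{eq:laplace}
  \int_0^\infty Q(\log v)\,G(t,v)\,\frac{\D v}{v}=0
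  \qquad\text{whenever }\deg Q<\nu .
\end{align}
To extend this to complex $t$, let
\begin{align*}
  \eta(v)=\big[P_u(1,0)-P_u(1,v)\big]+\big[P_0(1,0)-P_0(1,v)\big],
\end{align*}
and take one value $t_0$ for which the assertion in a) holds. The coefficients
of $P_u$ and $P_0$ are non-increasing in $v$. So $\eta$ is bounded by a
multiple of $(1-\bar F_{u,t_0})+(1-\bar F_{0,t_0})$, and
$\int_0^1|\log v|^j\,\eta(v)\,\D v/v<\infty$ for $j<\nu$. By \eqref{eq:sigma}
there is a constant $c$ such that, for $\operatorname{Re}t>0$,
\begin{align*}
  |G(t,v)|\le c\,(1+|t|)^{n+1}\times
  \begin{cases}
    v+\eta(v), & v\le1,\\
    \exp\big(-\operatorname{Re}t\,[v-\ell(u,0,w)]_+\big), & v>1.
  \end{cases}
\end{align*}
Thus the integral in \eqref{eq:laplace} is holomorphic in the right
half-plane, and it vanishes there. For fixed $t>0$, bounds of the same form
hold for $|\bar F_{u,t}(v)-\one_{v<1}|$ and $|\bar F_{0,t}(v)-\one_{v<1}|$.
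So the moments in a) are finite for every $t>0$, and they agree by
\eqref{eq:laplace}.

For b), Fourier inversion of $e^{s}\phi(s)$ provides a Schwartz function
$\psi$ with
\begin{align*}
  (-1)^m\phi^{(m)}(s)=\int_{\mathbb R}(1+\mathrm i\xi)^m
  e^{-(1+\mathrm i\xi)s}\,\psi(\xi)\,\D\xi,\qquad m\ge0 .
\end{align*}
Put $t=1+\mathrm i\xi$ in \eqref{eq:laplace} and integrate against $\psi$. The
bound on $G$ allows us to interchange the integrals, which gives
\eqref{eq:local}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:example}]
We have $h_1(w,s)=s$. By Lemma~\ref{lem:regression} with $d=2$ and $d=3$, a
simple max-stable vector satisfies \eqref{eq:chain} if and only if
\begin{align*}
  h_2(w,s)=s^\rho(s-w_1)^{1-\rho},\qquad
  h_3(w,s)=h_2(w,s)^\tau\big(s-\ell^2(w)\big)^{1-\tau}.
\end{align*}
Equivalently, $\ell^2$ and $\ell$ are the functions $r$ and $s$ defined by
\eqref{eq:system}. This proves uniqueness.

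By \eqref{eq:Lambda} and inclusion--exclusion, the mixed third difference of
$\ell$ over a box is the $\Lambda$-measure of that box, so it is non-negative.
For $\rho<1/2$, Lemma~\ref{lem:signs} therefore shows that $s$ is not a stable
tail dependence function.

Let $\rho\ge1/2$, and denote partial derivatives of $s$ by subscripts. By
Lemma~\ref{lem:signs}, the function
\begin{align*}
  f=-\partial_1\partial_2\partial_3\,e^{-s}
  =e^{-s}\big(s_1s_2s_3-s_{12}s_3-s_{13}s_2-s_{23}s_1+s_{123}\big)
\end{align*}
is positive and analytic. By \eqref{eq:bounds}, $e^{-s}$ tends to $0$ when any
coordinate tends to infinity. Hence the integral of $f$ over $\{y>w\}$ equals
$e^{-s(w)}$. Letting coordinates tend to zero in \eqref{eq:bounds}, we see
that $f$ is the density of a random vector $W$ with standard exponential
margins and $\PP(W_1>w_1,W_2>w_2)=e^{-r}$. Since $s$ is homogeneous of order
one, $X=1/W$ is simple max-stable. It has $\ell^2=r$ and $\ell=s$, so it
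satisfies \eqref{eq:chain}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:moments}]
(i) Here $\nu=4k-2=2n+2$. Let $(u,w)$ be regular, let $s_0>0$, and define
$v_1,v_0$ by $\sigma_u(v_1)=\sigma_0(v_0)=s_0$. Fix
$\phi\in C_c^\infty(-1,1)$ with integral one, and put
$\phi_\varepsilon(s)=\varepsilon^{-1}\phi((s-s_0)/\varepsilon)$. For a bounded
measurable function $f$, consider
\begin{align*}
  (-1)^m\int_0^\infty Q(\log v)\,f(v)\,
  \phi_\varepsilon^{(m)}(\sigma_u(v))\,\frac{\D v}{v}
\end{align*}
as $\varepsilon\to0$, and substitute $\sigma_u(v)=s_0+\varepsilon x$. If $Q$
has a zero of order $j$ at $\log v_1$, the expression is
$O(\varepsilon^{j-m})$. If $j=m$ and $f$ is continuous at $v_1$, then, because
$(-1)^m\int x^m\phi^{(m)}(x)\,\D x=m!$, it converges to
\begin{align}\label{eq:limit}
  \frac{Q^{(m)}(\log v_1)\,f(v_1)}{\big(v_1\sigma_u'(v_1)\big)^{m+1}} .
\end{align}
The same holds with $\sigma_0,v_0$ in place of $\sigma_u,v_1$.

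Suppose that $v_0\ne v_1$. Apply \eqref{eq:local} to $\phi_\varepsilon$ and
\begin{align*}
  Q(x)=(x-\log v_1)^n(x-\log v_0)^{n+1},
\end{align*}
which has degree $\nu-1$. All terms tend to zero except the one with $f_n$,
whose limit \eqref{eq:limit} is non-zero. This contradiction shows that
$\sigma_u=\sigma_0$. Regular pairs are dense and $\ell$ is continuous, so
\begin{align*}
  \ell(u,v,w)-\ell(u,0,w)=\ell(0,v,w)-\ell(0,0,w)
  \qquad\text{for all }u,v,w .
\end{align*}
This is the condition $d_{\{a\},\{b\}}=0$ of \citet{papstr16}. For $w=0$ it
gives $\ell(u,v,0)=u+v$, that is, $X_a\ci X_b$.

Now that $\sigma_u=\sigma_0$, equation \eqref{eq:local} involves only the
differences $f_m-\tilde f_m$. Assume that they vanish for all indices greater
than some $m\le n$. Taking $Q(x)=(x-\log v_1)^m$ and using \eqref{eq:limit},
we find that $f_m-\tilde f_m$ vanishes at each of its continuity points $v_1$.
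Being a difference of right-continuous monotone functions, it vanishes
everywhere. By downward induction $f_m=\tilde f_m$ for all $m$, and thus
$\bar F_{u,1}=\bar F_{0,1}$. Hence, for almost every $u$ and all $v$,
\begin{align*}
  \PP(W_a>u,\ W_b>v\mid W_C)=\PP(W_a>u\mid W_C)\,\PP(W_b>v\mid W_C)
  \quad\PP\text{-a.s.}
\end{align*}
By right-continuity this extends to all $u$, so $X_a\ci X_b\mid X_C$.

\medskip
(ii) Assume \M{2}. Choose $w$ and a sequence $u_i\to\infty$ such that all
pairs $(u_i,w)$ are regular. The assumption on $H$ and dominated convergence
give
\begin{align*}
  \sigma_{u_i}(v)=\int_{S_+}
  \Big[v\omega_b-\max\big(u_i\omega_a,\max_{c\in C}w_c\omega_c\big)\Big]_+
  H(\D\omega)\to0
\end{align*}
for every $v$. The coefficients of the polynomial
$t\mapsto P_{u_i}(t,v)/P_{u_i}(1,0)$ lie in $[0,1]$ and are non-increasing in
$v$. By Helly's theorem we may assume that they converge, for every $v\ge0$,
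to limits $p_0(v),\dots,p_{k-1}(v)$. Then $\sum_mp_m(0)=1$ and
\begin{align*}
  \bar F_{u_i,t}(v)\to\frac{\sum_mp_m(v)\,t^m}{\sum_mp_m(0)\,t^m}.
\end{align*}
Let $\mu_1(t)$ and $\mu_2(t)$ be the first two moments of $\log v$ under
$\bar F_{0,t}$. By Proposition~\ref{prop:identity}\,a) and Chebyshev's
inequality, we have for all $i$
\begin{align*}
  \mu_1(t)=\int_0^\infty\big(\bar F_{u_i,t}(v)-\one_{v<1}\big)\frac{\D v}{v},
  \qquad
  \big|\bar F_{u_i,t}(v)-\one_{v<1}\big|
  \le\min\Big(1,\frac{\mu_2(t)}{\log^2v}\Big).
\end{align*}
The bound is integrable with respect to $\D v/v$. Passing to the limit yields
\begin{align*}
  \mu_1(t)=\frac{\sum_m\kappa_m\,t^m}{\sum_mp_m(0)\,t^m},
  \qquad
  \kappa_m=\int_0^\infty\big(p_m(v)-p_m(0)\one_{v<1}\big)\frac{\D v}{v}.
\end{align*}
Each $\kappa_m$ is finite, because for fixed $v$ all these integrands have the
same sign. Also, $\kappa_m=0$ whenever $p_m(0)=0$. Hence $\mu_1$ is bounded on
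$(0,\infty)$. But $\bar F_{0,t}\le e^{-t\sigma_0}$ and $\sigma_0>0$. So, by
\eqref{eq:sigma} and monotone convergence,
\begin{align*}
  \mu_1(t)\le\int_0^\infty\big(e^{-t\sigma_0(v)}-\one_{v<1}\big)\frac{\D v}{v}
  \to-\infty\qquad\text{as }t\to\infty,
\end{align*}
which is a contradiction.

\medskip
(iii) Assume \M{1}. We let $w$ tend to zero in such a way that only the
leading coefficients in \eqref{eq:local} survive. Label $C=\{1,\dots,k\}$ and
consider a box $\prod_{c}[\varepsilon_c,2\varepsilon_c]$. Let $J\subset C$
with $|J|\ge2$, let $j=\min J$ and $i\in J\setminus j$. By
Lemma~\ref{lem:density} and \eqref{eq:Theta}, the average of
$\lambda_J(0,0,\cdot)$ over the box is at most
\begin{align*}
  \PP\Big(\frac{\varepsilon_i}{2\varepsilon_j}\le\Theta^j_i<\infty\Big)
  \Big/\prod_{c\in J\setminus j}\varepsilon_c .
\end{align*}
This tends to zero as $\varepsilon_j\to0$ with
$\varepsilon_{j+1},\dots,\varepsilon_k$ fixed. By choosing
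$\varepsilon_k,\dots,\varepsilon_1$ in this order, we can make all of them,
and the sum of all these averages, as small as we like. Hence there is a
sequence $w^{(l)}\to0$ such that $\lambda_J(0,0,w^{(l)})\to0$ whenever
$|J|\ge2$, and such that $(u,w^{(l)})$ is regular for almost every $u$. Fix
one $u>0$ that works for all $l$.

Along this sequence, $f_m$ and $\tilde f_m$ tend to zero uniformly for $m<n$.
By \eqref{eq:singleton}, each derivative $\partial_c\ell$ lies between
$H\{\omega_c=1\}>0$ and $1$. Moreover, for $u'\in\{0,u\}$ and $v>0$,
\begin{align*}
  \big|\partial_c\ell(u',v,w^{(l)})-\partial_c\ell(u',1,w^{(l)})\big|
  \le\PP\big(\min(v,1)/w^{(l)}_c\le\Theta^c_b<\infty\big)\to0 .
\end{align*}
So, along a subsequence, $f_n$ and $\tilde f_n$ converge pointwise on
$(0,\infty)$ to positive constants $\kappa$ and $\tilde\kappa$. Finally,
$\sigma_0(v)\to v$ and $\sigma_u(v)\to\sigma(v):=\ell(u,v,0)-u$. By
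\eqref{eq:sigma}, the integrands in \eqref{eq:local} are supported in a
compact subset of $(0,\infty)$ that does not depend on $l$. With $Q=1$ we
obtain in the limit
\begin{align*}
  \kappa\int_0^\infty\phi^{(n)}(\sigma(v))\,\frac{\D v}{v}
  =\tilde\kappa\int_0^\infty\phi^{(n)}(v)\,\frac{\D v}{v}
  \qquad\text{for all }\phi\in C_c^\infty(0,\infty).
\end{align*}
By Lemma~\ref{lem:density}, $\sigma$ is a $C^1$-diffeomorphism of
$(0,\infty)$. Let $h$ be its inverse. The last display says that the $n$-th
distributional derivative of $\kappa h'(s)/h(s)-\tilde\kappa/s$ vanishes, so
this function is a polynomial. As $h$ is concave with $h(0+)=0$, we have
$0\le h'(s)/h(s)\le1/s$, and the polynomial must be zero. Thus $h$, and with
it $\sigma$, is a multiple of a power function. Since
$v-u\le\sigma(v)\le v$, it follows that $\sigma(v)=v$. By homogeneity,
$\ell(u,v,0)=u+v$ for all $u$ and $v$, that is, $X_a\ci X_b$.
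\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sets}]
Let $a\in A$ and $b\in B$. The subvector $X_{\{a,b\}\cup C}$ has a positive
density and satisfies \M{4|C|-2} by the tower property.
Theorem~\ref{thm:moments}\,(i) gives $X_a\ci X_b$, which means that
$\omega_a\omega_b=0$ for $H$-almost every $\omega$. As this holds for all such
pairs, $H$-almost every $\omega$ has $\omega_A=0$ or $\omega_B=0$. The stable
tail dependence function of $X_{A\cup B}$ is then the sum of those of $X_A$
and $X_B$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:chain}]
By the tower property, $(Z_1,Z_{d-1},Z_d)$ satisfies \eqref{eq:chain} with
$\rho=\rho_1\cdots\rho_{d-2}$ and $\tau=\rho_{d-1}$. Now apply
Theorem~\ref{thm:example}.
\end{proof}

\end{document}
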